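# Universality of the Multi-dimensional Tensor Sketch: Which Operations It Retains, and at What Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sketch summarizes a large tensor by a few linear measurements, usually chosen for one task. The multi-dimensional tensor sketch (MTS) of Shi and Anandkumar is a very restricted linear sketch: it hashes each mode separately and returns a smaller tensor of the same order. We prove that it nevertheless retains every basis-independent operation that any linear sketch retains. Suppose a problem on order-$N$ tensors is invariant under orthogonal changes of basis in the modes and can be solved with $k$ linear measurements, even exact and adaptive ones. Then it can be solved from one MTS with $O(Nk^2)$ buckets per mode, by a decoder that does not know the hash functions. We also determine the price of this universality. For every fixed $N\ge3$, the worst-case total size is $\Theta(k^{2N})$, and independent repetitions of arbitrary shapes do not reduce it. With Gaussian matrices in place of hashing, the price of simulating $k$ non-adaptive measurements is $\Theta(k^N)$.

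## 1. Introduction

Many questions about a tensor do not depend on the orthonormal bases in which its modes are written. Examples are its CP, Tucker and tensor-train ranks, its distance from these formats, its spectral and nuclear norms, and the value of a contraction. Sketches for such questions are usually designed and analyzed one at a time.

Shi & Anandkumar (2019) propose a single sketch, MTS, that applies a count sketch along each mode. Its output is again a tensor, so one can apply a tensor operation to the sketch in place of the data. They study this for Kronecker products and several tensor formats. This raises a general question: *for which operations can MTS stand in for the original tensor?*

A general linear sketch has far more freedom than MTS. Its measurements can be arbitrary dense tensors, and in a sensing setting each one can depend on the previous answers. MTS has one nonzero entry per input coordinate, ignores the task, and uses only 4-wise independence.

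**Main contributions:** We show that this extra freedom is worth only a polynomial in the sketch size when the problem is basis-independent and the order is fixed. In random bases, no algorithm making $k$ adaptive linear measurements can tell a tensor from its MTS with $O(Nk^2)$ buckets per mode. The tensor is arbitrary, and the problem may be discontinuous. In particular, any invariant quantity that some small sketch approximates is approximated by evaluating it on the MTS.

We then show that the polynomial is optimal for every order $N\ge3$, even against many independent sketches of different shapes. We also find the optimal polynomial for the Gaussian version of MTS. Table 1 summarizes the results.

Table 1: Worst-case total size needed to replace $k$ linear measurements for an invariant problem. The order is $N\ge3$, the modes are long, and the error probability is constant.

| Map on each mode | Measurements replaced | One sketch suffices | Independent sketches need |
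|---|---|---|---|
| Count sketch | adaptive or not | $O(Nk^2)^N$ | $\Omega_N(k^{2N})$ |
| Gaussian | non-adaptive | $O(Nk)^N$ | $\Omega_N(k^{N})$ |

## 2. Universality of MTS

In this section, we define the model, state the simulation theorem, and apply it to tensor operations. Throughout, $C,c>0$ are absolute constants that may change from line to line, and $d_{TV}$ is total variation distance.

### 2.1. Tensors and Linear Queries

For $\mathcal T\in\mathbb R^{n_1\times\dots\times n_N}$ and $V_j\in\mathbb R^{n_j\times m_j}$, we write $\mathcal T(V_1,\dots,V_N)$ for the contraction of mode $j$ with $V_j$ for every $j$. A **rotation** is such a contraction with orthogonal matrices. A problem specifies allowed inputs and the correct answers for each. It is **invariant** if rotations change neither.

A **$k$-query algorithm** chooses tensors $\mathcal M_1,\dots,\mathcal M_k$ in turn, receives each $\langle\mathcal M_a,\mathcal T\rangle$ exactly, and gives an output. Its choices are arbitrary Borel functions of its random coins and the previous answers. If the queries do not depend on the answers, it is a **linear sketch of size $k$**.

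### 2.2. Count Sketch and MTS

A count sketch matrix $S\in\mathbb R^{n\times m}$ has $S_{i,h(i)}=s(i)$ and zeros elsewhere (Charikar et al., 2002). The hash $h$ is 2-wise independent, and the signs $s$ are 4-wise independent and independent of $h$. We use only the standard facts

$$\mathbf E\,SS^T=I,\qquad \mathbf{Var}(x^TSS^Ty)\le\beta|x|^2|y|^2,\qquad \beta=2/m. \tag{1}$$

With independent count sketch matrices, $\mathrm{MTS}(\mathcal T)=\mathcal T(S_1,\dots,S_N)$. We take $m_j\le n_j$. Padding each $S_j$ with zero columns lets us view the sketch as a tensor of the original shape. A short mode may be left unsketched, with $S_j=I$.

### 2.3. Running Any Algorithm on the Sketch

**Algorithm 1** Simulation from MTS

1. Receive $\mathrm{MTS}(\mathcal T)$ and a $k$-query algorithm $\mathsf A$.
2. Draw independent Haar matrices $U_j\in SO(n_j)$.
3. Return the output of $\mathsf A$ on $\mathrm{MTS}(\mathcal T)(U_1,\dots,U_N)$.

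**Theorem 2.1 (MTS simulation).** For every tensor $\mathcal T$ and every $k$-query algorithm $\mathsf A$,

$$d_{TV}\Big(\mathsf A\big(\mathcal T(U_1,\dots,U_N)\big),\ \mathsf A\big(\mathrm{MTS}(\mathcal T)(U_1,\dots,U_N)\big)\Big)\le Ck^2\sum_j\frac1{m_j},$$

where the sum is over the sketched modes.

For the two corollaries, let $m=\lceil CNk^2/\delta\rceil$ and hash every mode longer than $m$ into $m$ buckets.

**Corollary 2.2 (Universality).** If a $k$-query algorithm solves an invariant problem with error probability $\epsilon$, then Algorithm 1 solves it with error probability at most $\epsilon+\delta$.

The sketch does not depend on the problem, which can be chosen after the data and the hash functions have been discarded. Since MTS is non-adaptive, the corollary also shows that adaptivity gives at most a polynomial saving at any fixed order. It bounds the sketch size only, and does not make the decoder faster than $\mathsf A$.

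**Corollary 2.3 (Evaluation on the sketch).** Let $f\ge0$ be an invariant Borel function. Suppose a $k$-query algorithm approximates $f$ within a factor $\alpha$ with error probability $\epsilon$ on every input. Then, for every $\mathcal T$, with probability at least $1-2\epsilon-\delta$,

$$\alpha^{-2}f(\mathcal T)\le f(\mathrm{MTS}(\mathcal T))\le\alpha^2f(\mathcal T).$$

The proof changes one mode at a time. With $G$ a standard Gaussian matrix, we show that $k$ queries cannot distinguish neighbors in the sequence

$$\sqrt{n-1}\,U,\qquad G,\qquad SG,\qquad\sqrt{n-1}\,SU. \tag{2}$$

The details are in Appendices B.1–B.4.

### 2.4. Examples: Contractions and Kronecker Products

**Several tensors.** Suppose the input is a list of tensors with labeled modes, and no label occurs twice in one tensor. Modes with the same label share their rotation and their hash functions, and a query is a linear functional of the whole list. Theorem 2.1 holds with the same proof, the sum now running over labels. It therefore covers invariant questions about tensor networks.

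The condition on labels is needed. One query reads the trace of a matrix exactly, while hashing both modes with the same $S$ generally changes the trace.

**Kronecker products.** Following Pagh (2012), Shi & Anandkumar sketch $A\otimes B$ by the convolution $\mathrm{MTS}(A)*\mathrm{MTS}(B)$. This is an MTS whose hashes are sums and whose signs are products. For 3-wise independent hashes, it satisfies (1) with $\beta=11/m$ (Avron et al., 2014). Theorem 2.1 therefore holds for the convolution as well.

## 3. The Price of Universality

Corollary 2.2 uses $O_N(k^{2N})$ entries. One might hope to do better with several sketches of different shapes, each long in only a few modes. We show that this does not help.

An **MTS scheme** is a fixed list of independent MTSs with fully random hash functions and arbitrary shapes. Its decoder is arbitrary and is also given the hash functions. Its size is the total number of entries.

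### 3.1. Hashing the Modes

**Theorem 3.1 (MTS lower bound).** Fix $N\ge3$. There is $c_N>0$ such that, for every sufficiently large $k$ and every $n\ge n_0(k,N)$, some invariant decision problem on $(\mathbb R^n)^{\otimes N}$ has these properties:

- A linear sketch of size $k$ solves it with error probability at most $1/100$.
- Every MTS scheme that solves it with error probability at most $1/3$ has size at least $c_Nk^{2N}$.

The threshold $n_0$ in our proof is exponential in $k^{2N}$. The theorem thus concerns sizes that, like the one in Corollary 2.2, do not grow with $n$.

**The hard problem.** A *pencil* is a matrix whose entries are vectors. For $r\ge3$, consider $2r\times2r$ pencils of the form

$$P=\begin{pmatrix}\operatorname{diag}(u_1,\dots,u_r)&(w_{il})_{i,l\in[r]}\\0&\operatorname{diag}(v_1,\dots,v_r)\end{pmatrix}. \tag{3}$$

Two positions $(i,l),(i',l')$ of the upper right block are *admissible* if $i\ne i'$ and $l\ne l'$. There are $\nu=r^2(r-1)^2/2$ admissible pairs.

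Choose coordinate vectors $x_j,y_j$ in each mode $j$, and read mode numbers modulo $N$. For $\tau=\pm1$, define an order-$N$ tensor $\mathcal G_{j,\tau}$ from a pencil (3):

- Its entries lie along mode $j$. Each nonzero entry is $x_j+\tau y_j+\eta e$, where $e$ is a coordinate vector assigned to that position.
- Its rows are indexed by $2r$ coordinates of mode $j+1$, and its columns by $2r$ coordinates of mode $j+2$.
- It occupies one coordinate of every other mode.

Choose signs $\sigma_1,\dots,\sigma_N$. All coordinates used in a mode are distinct, with one exception: in $\mathcal G_{j,\sigma_j}$, one admissible pair of positions shares its vector $e$. For a small $\eta>0$, put

$$\mathcal T=\bigotimes_jx_j+\bigotimes_jy_j+\eta\sum_{j,\tau}\mathcal G_{j,\tau}. \tag{4}$$

The problem is to find $\sigma=\prod_j\sigma_j$, given a rotation of $\mathcal T$.

A linear sketch locates each repeated entry with $O_N(r^2)$ measurements. Hashing hides it among chance collisions unless the mode has about $r^4$ buckets. The individual signs are not invariant, so independent sketches cannot recover them one at a time. The proof is in Appendix B.5.

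### 3.2. Gaussian Maps on the Modes

In **Gaussian MTS**, each $S_j$ has independent $\mathcal N(0,1/m_j)$ entries. Schemes are defined as before.

**Theorem 3.2 (Gaussian MTS simulation).** For Gaussian MTS and non-adaptive $\mathsf A$, the distance in Theorem 2.1 is at most $C\sum_j(k/m_j+k^2/n_j)$.

**Theorem 3.3 (Gaussian MTS lower bound).** Theorem 3.1 holds for Gaussian MTS schemes with $c_Nk^N$ in place of $c_Nk^{2N}$. The inputs can be taken to have CP rank two.

Here the hard problem is to decide whether the two rank-one terms of the tensor have positive or negative inner product. The proofs are in Appendices B.6 and B.7.

## 4. Related Work

Li et al. (2014a) study bilinear and general linear sketches of matrix norms and prove separate bounds for the two models. Li & Woodruff (2016) note that general sketches can be much stronger, and give tight bounds for several norms. Needell et al. (2022) compare adaptive and non-adaptive tests of positive semidefiniteness. Yang (2026) obtains near-optimal bounds for Schatten norms. These works treat particular matrix problems. For tensors, Heddes et al. (2026) design sketches for the particular task of network contraction.

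Our simulation theorem follows the spirit of the canonical graph testers of Goldreich & Trevisan (2003), and of the reduction from turnstile algorithms to linear sketches (Li et al., 2014b).

The comparisons in (2) have close predecessors. Chatterjee & Meckes (2008) treat fixed projections of Haar matrices in Wasserstein distance. Jiang & Ma (2019) and Stewart (2020) treat submatrices in total variation. Li & Woodruff (2021) compare a product of Gaussian matrices with one Gaussian matrix, which is the submatrix case of Lemma B.6. The matrix $SG$ is a signed version of the small-range distributions of Zhandry (2012).

Lemma B.1 is a continuous form of the H-coefficient technique (Patarin, 2008). Lemma B.3 uses the vector field from Malliavin's integration by parts. Lemma B.4 is a standard type of parity estimate, and Lemma B.6 combines Lindeberg replacement with a second-moment calculation.

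## 5. Conclusion

MTS can replace any linear sketch for any basis-independent problem, and for invariant quantities it suffices to evaluate them on the sketch. At every order $N\ge3$, the worst-case cost is $\Theta_N(k^{2N})$ with hashing and, for non-adaptive algorithms, $\Theta_N(k^N)$ with Gaussian maps. The upper bounds also hold for matrices. The lower bounds rely on uniqueness of tensor decompositions, so we do not claim optimality for $N=2$.

## A. The linear sketch used in Theorem 3.1

Planted pencils and their collision lines are defined in Appendix B.5.

**Algorithm 2** Sketch and decoder for problem (4)

1. Put $L=25Nr$, and draw independent standard Gaussian $R_j\in\mathbb R^{n\times L}$.
2. Measure the *corner* $[6]^N$ of $\mathcal T(R_1,\dots,R_N)$.
3. For each $j$, measure *block $j$*, with indices $[6]$ in mode $j$, $[L]$ in modes $j+1$ and $j+2$, and $1$ elsewhere. This is an $L\times L$ pencil with entries in $\mathbb R^6$.
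4. List the collision lines of those direct summands of block $j$ that are equivalent to planted pencils.
5. Let $\lambda_j$ be the listed line closest to the span of the top two mode-$j$ singular vectors of the corner.
6. Apply an optimal test between $\sigma=1$ and $\sigma=-1$ to the corner and $\lambda_1,\dots,\lambda_N$.

The sketch has size at most $6^N+6NL^2$. Steps 4 and 5 are semialgebraic, hence Borel.

## B. Proofs

Let $\gamma$ be standard Gaussian measure on $\mathbb R^k$, with density $\varphi$. Let $Z$ be a random vector in a Euclidean space $E$ of dimension at least $k$. We call $Z$ **$\theta$-normal** if, for every linear isometry $V:\mathbb R^k\to E$,

$$\operatorname{Law}(V^TZ)\ \ge\ \big(1-\theta(k+|y|^2)^2\big)\,\gamma(dy)$$

as signed measures. When $E$ is a space of matrices, we write $M_z=Vz$ and $M_a=Ve_a$.

### B.1. From fixed queries to adaptive queries

**Lemma B.1.** If $Z$ is $\theta$-normal and $G$ is standard Gaussian in $E$, then every $k$-query algorithm satisfies $d_{TV}(\mathsf A(Z),\mathsf A(G))\le6\theta k^2$.

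**Proof.** Fix the coins and an output event, and let $f:E\to[0,1]$ be the resulting acceptance function. Apply the theorems of Lusin and Tietze to each query rule and to the final acceptance rule, using the sum of the transcript laws under $Z$ and $G$. This makes all rules continuous, while changing either run with arbitrarily small probability. So we may assume $f$ is continuous.

Put $Z_t=\sqrt{1-t^2}\,Z+tG'$, with $G'$ an independent copy of $G$. Then $\mathbf Ef(Z_t)\to\mathbf Ef(Z)$ as $t\to0$, so it suffices to compare $Z_t$ with $G$. By Gram–Schmidt, the same $f$ is computed with orthonormal queries. Write $V(y)$ for the queries made along the transcript $y$.

Let $p$ be the density of $Z_t$, and let $p_V(y)$ be its integral over $\{z:V^Tz=y\}$. Put $\psi(y)=\theta(k+|y|^2)^2$ and $\psi_t(y)=\mathbf E\psi(\sqrt{1-t^2}\,y+tg)$, where $g\sim\gamma$. This smoothing is reversible with respect to $\gamma$, so the hypothesis gives

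$$p_V(y)\ge\varphi(y)(1-\psi_t(y))\qquad\text{for every }V\text{ and every }y.$$

By Fubini's theorem, applied one query at a time, the transcript has density $p_{V(y)}(y)$ under $Z_t$ and $\varphi(y)$ under $G$. Their distance is at most $\int\psi_t\,d\gamma=\int\psi\,d\gamma=\theta(4k^2+2k)$. $\square$

### B.2. Analysis of a hashed Gaussian matrix

**Lemma B.2.** If $S$ satisfies (1) and $G$ is an independent standard Gaussian matrix, then $SG$ is $5\beta$-normal.

**Proof.** Given $S$, the vector $V^T(SG)$ has law $\mathcal N(0,I+\Delta)$, where

$$x^T\Delta z=\operatorname{tr}\big(M_x^T(SS^T-I)M_z\big).$$

Apply (1) to each pair of corresponding columns of $M_x$ and $M_z$. The triangle and Cauchy–Schwarz inequalities give $\mathbf E\Delta=0$ and $\mathbf E(x^T\Delta z)^2\le\beta|x|^2|z|^2$. Hence $\mathbf E|\Delta y|^2\le\beta k|y|^2$, and the event $\mathcal E=\{\|\Delta\|_F\le1/2\}$ fails with probability at most $4\beta k^2$.

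On $\mathcal E$, we have $\log\det(I+\Delta)\le\operatorname{tr}\Delta$ and $I-(I+\Delta)^{-1}\succeq\Delta-2\Delta^2$. The conditional density divided by $\varphi(y)$ is therefore at least

$$1+\zeta-|\Delta y|^2,\qquad \zeta=\tfrac12(y^T\Delta y-\operatorname{tr}\Delta).$$

Here $\mathbf E\zeta=0$ and $\|\zeta\|_{L^2}\le\frac12\sqrt\beta(k+|y|^2)$. Thus $|\mathbf E\zeta1_{\mathcal E}|=|\mathbf E\zeta1_{\mathcal E^c}|\le\beta k(k+|y|^2)$. Integrating over $\mathcal E$ bounds the density ratio below by

$$1-4\beta k^2-\beta k(k+|y|^2)-\beta k|y|^2\ \ge\ 1-5\beta(k+|y|^2)^2.\qquad\square$$

### B.3. Analysis of a Haar matrix

**Lemma B.3.** If $U$ is Haar distributed on $SO(n)$, then $\sqrt{n-1}\,U$ is $(C/n)$-normal.

**Proof.** We may assume $n\ge4$. We use two consequences of the logarithmic Sobolev inequality on $SO(n)$, both in the Frobenius metric (Meckes, 2019, Chapter 5). First, $\mathbf{Var}f\le(C/n)\mathbf E\|\nabla f\|_F^2$. Second, an $\ell$-Lipschitz function satisfies $\Pr(|f-\mathbf Ef|>t)\le2e^{-cnt^2/\ell^2}$.

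*Geometry.* For the remaining gradients, rescale the metric so that the tangent vectors $UE_{il}$ are orthonormal, where $E_{il}=(e_ie_l^T-e_le_i^T)/\sqrt{n-1}$ and $i<l$. Put

$$F(U)=\sqrt{n-1}\,V^TU,\qquad F_z=z\cdot F,\qquad B_z=U^TM_z.$$

Since $\sum E_{il}^2=-I$, the Laplacian of $F_z$ is $-F_z$. Direct differentiation gives

$$\nabla F_z=\frac{U(B_z-B_z^T)}{\sqrt{n-1}},\qquad\langle\nabla F_x,\nabla F_z\rangle=x^T(I-K)z,\qquad x^TKz=\operatorname{tr}(B_xB_z).$$

The derivative of $x^TKz$ along $UA$ is $-\operatorname{tr}(A(B_xB_z+B_zB_x))$. Along $\nabla F_w$, it is therefore

$$J(w,x,z)=-\frac{\operatorname{tr}\big((B_w-B_w^T)(B_xB_z+B_zB_x)\big)}{\sqrt{n-1}}.$$

Write $\|K\|$ and $\|J\|$ for the suprema over unit arguments.

*Moments.* Using $\mathbf EU_{il}U_{i'l'}=\delta_{ii'}\delta_{ll'}/n$, we get $\mathbf EK=I/n$ and $\mathbf E\|B_aB_b\|_F^2=1/n$. The variance inequality then gives $\mathbf EK_{ab}^2\le C/n^2$.

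For unit arguments, $J$ is $12/\sqrt{n-1}$-Lipschitz in $U$. It has mean zero, because a cubic monomial in the entries of $U$ changes sign when we negate a column of odd multiplicity and an unused column. We apply concentration and a union bound over a $1/6$-net in each argument. Concentration also shows that each $F_a$ is subgaussian with a constant parameter. Together,

$$\mathbf E\|K\|^2\le\frac{Ck^2}{n^2},\qquad\mathbf E\|J\|^2\le\frac{Ck}{n^2},\qquad\mathbf E|F|^8\le Ck^4. \tag{5}$$

*A flow.* For $h\in\mathbb R^k$, define a vector field on $\{\|K\|<1\}$ by

$$\xi_h=\sum_aw_a\nabla F_a,\qquad w=(I-K)^{-1}h.$$

Along its flow $U_t$, we have $F(U_t)=F(U)+th$. Given $(U,y)$, take $h=y-F(U)$ and set

$$\rho=|y|+|F(U)|,\qquad \omega=\|J(U)\|+\frac{48\rho}{n-1},\qquad\kappa=\|K(U)\|+2\rho\omega.$$

While $\|K\|\le1/2$, we have $|w|\le2\rho$, and the Frobenius speed is at most $4\rho/\sqrt{n-1}$. For such times $t\le1$, it follows that $\|J(U_t)\|\le\omega$ and $\|K(U_t)\|\le\kappa$. On the open set $\Omega=\{(U,y):\kappa<1/2\}$, the flow therefore exists up to time one and obeys these bounds.

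The divergence is

$$\operatorname{div}\xi_h=-w\cdot F+\sum_aJ\big(e_a,(I-K)^{-1}e_a,w\big).$$

Along the flow, it differs from $-h\cdot F$ by at most $D=2\kappa\rho^2+4k\rho\omega$. Also $\int_0^1h\cdot F(U_t)\,dt=(|y|^2-|F(U)|^2)/2$. By Liouville's formula, the time-one map $\Phi_h$ has Jacobian at least $e^{-D}\varphi(y)/\varphi(F(U))$ at $U$.

*Change of variables.* Consider the map $(U,y)\mapsto(U',y')=(\Phi_hU,F(U))$ on $\Omega$. After the volume-preserving substitution $h=y-F(U)$, it is $(U,h)\mapsto(\Phi_hU,-h)$. It is therefore injective and has the Jacobian of $\Phi_h$. Since $F(U')=y$, every $f\ge0$ satisfies

$$\mathbf Ef(F)=\iint f(F(U'))\varphi(y')\,dU'dy'\ \ge\ \iint_\Omega f(y)\varphi(y)e^{-D}\,dU\,dy.$$

Finally, $1_\Omega e^{-D}\ge1-2\kappa-D$. By (5) and Cauchy–Schwarz, $\mathbf E_U(2\kappa+D)\le C(k+|y|^2)^2/n$. $\square$

### B.4. Analysis of MTS simulation

**Proof of Theorem 2.1.** We may assume $k^2\le m_j\le n_j$ on every sketched mode. Pass from $\mathcal T(U_1,\dots,U_N)$ to $\mathcal T(S_1U_1,\dots,S_NU_N)$ one mode at a time.

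At step $j$, condition on the matrices in the other modes. The tensor is then an affine function of the matrix in mode $j$, so $\mathsf A$ is a $k$-query algorithm on that matrix. By Lemmas B.1–B.3, the three comparisons in (2) cost $Ck^2/n_j$, $Ck^2/m_j$ and $Ck^2/n_j$. For the third, condition on $S_j$ and note that a query to $S_jZ$ is a query to $Z$. Summing over $j$ proves the theorem. $\square$

**Proof of Corollaries 2.2 and 2.3.** By invariance, $\mathsf A(\mathcal T(U_1,\dots,U_N))$ is a correct answer for $\mathcal T$ with probability at least $1-\epsilon$. Theorem 2.1 now gives Corollary 2.2.

For Corollary 2.3, the output of Algorithm 1 is thus within a factor $\alpha$ of $f(\mathcal T)$ with probability at least $1-\epsilon-\delta$. The same output is within a factor $\alpha$ of $f(\mathrm{MTS}(\mathcal T))$ with probability at least $1-\epsilon$. Take a union bound. $\square$

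### B.5. Analysis of the MTS lower bound

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. This quantity is subadditive over independent samples, does not increase under processing, and satisfies $d_{TV}\le H$.

**Lemma B.4.** Let $p_j^\pm$ be distributions. Let $Q_\sigma$ be the average of $\bigotimes_jp_j^{\sigma_j}$ over all signs with product $\sigma$. Then $H^2(Q_+,Q_-)\le2\prod_jH^2(p_j^+,p_j^-)$.

**Proof.** Write $p_j^\pm=\mu_j\pm d_j$. Then $Q_\pm=\mu\pm d$, where $\mu=\prod\mu_j$ and $d=\prod d_j$. Pointwise,

$$(\sqrt{\mu+d}-\sqrt{\mu-d})^2\le\frac{2d^2}{\mu},\qquad \frac{d_j^2}{\mu_j}\le\Big(\sqrt{p_j^+}-\sqrt{p_j^-}\Big)^2.$$

Integrating gives the claim. $\square$

Two pencils are *equivalent* if they differ by invertible scalar row and column operations. Consider a pencil (3) over $\mathbb R^6$ in which any six distinct vectors among the $u_i,v_l,w_{il}$ are linearly independent. Call it *plain* if these entries are all distinct, and *planted* if the only coincidence is at one admissible pair. The span of the repeated entry is its *collision line*.

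**Lemma B.5.** Plain and planted pencils are indecomposable. The equivalence class of such a pencil determines whether it is planted and, if so, its collision line.

**Proof.** Suppose $AP=PB$ for scalar matrices $A,B$, split into $r\times r$ blocks. The lower left block gives $(A_{21})_{li}u_i=(B_{21})_{li}v_l$, so $A_{21}=B_{21}=0$. The diagonal blocks then give $A_{11}=B_{11}=\operatorname{diag}(\alpha_i)$ and $A_{22}=B_{22}=\operatorname{diag}(\alpha'_l)$. The upper right block gives

$$(\alpha_i-\alpha'_l)w_{il}+(A_{12})_{il}v_l-(B_{12})_{il}u_i=0.$$

Hence $A=B$ is a multiple of the identity. A nontrivial direct sum would admit other solutions, so $P$ is indecomposable.

Apply a functional $\phi$ on $\mathbb R^6$ to every entry of $P$. The resulting matrix has corank at least two exactly when $\phi$ annihilates two of the $u_i$, two of the $v_l$, or one of the spaces $W_{il}=\operatorname{span}(u_i,v_l,w_{il})$. This set of functionals depends only on the equivalence class. It is a finite union of subspaces, and its maximal subspaces of dimension three are the $W_{il}^\perp$. So the class determines the family $\{W_{il}\}$.

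By general position, two of these spaces meet only in the line of some $u_i$, the line of some $v_l$, or the collision line. Lines of the first two kinds lie in $r\ge3$ of the spaces. The collision line lies in exactly two. $\square$

**Proof of Theorem 3.1.** Take the largest $r$ with $6^N+6N(25Nr)^2\le k$, so that $\nu=\Theta_N(k^2)$.

*Symmetry.* All tensors (4) with the same $\sigma$ differ by signed permutations of coordinates. Indeed, permuting the indices $i$ and $l$ in (3) takes any admissible pair to any other. Negating $y_j$ in an even number of modes fixes $\bigotimes y_j$ and exchanges the roles of $\mathcal G_{j,+}$ and $\mathcal G_{j,-}$ in those modes, which flips the corresponding $\sigma_j$.

*The linear sketch.* The law of the measurements in Algorithm 2 is unchanged by rotations, so we may take the input to be (4). A bar denotes the image in $\mathbb R^6$ under the first six columns of the relevant $R_j$.

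Consider block $j$ before $R_{j+1}$ and $R_{j+2}$ are applied. It is a sum of $2N+2$ pencils, one for each term of (4). Their row spaces are linearly independent, as are their column spaces, so the sum is direct.

Each $\mathcal G_{i,\tau}$ has rank at most $2r$ in at least one of the modes $j+1,j+2$. Its pencil has six slices, so both its spaces have dimension at most $12r$. The total on each side is at most $2+24Nr\le L$. Almost surely, $R_{j+1}^T$ and $R_{j+2}^T$ are injective on these spaces. Block $j$ is then equivalent to the same direct sum, up to zero rows and columns.

By the Krull–Schmidt theorem, the indecomposable summands of a pencil are unique up to order and equivalence (Schiffler, 2014, Chapter 1). Almost surely, $\mathcal G_{j,\sigma_j}$ gives a planted pencil and $\mathcal G_{j,-\sigma_j}$ gives a plain one. By Lemma B.5, the list in step 4 consists of the line of

$$\bar x_j+\sigma_j\bar y_j+\eta\bar e$$

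and at most $L$ further lines, which come from the tensors $\mathcal G_{i,\tau}$ with $i\ne j$.

These further lines are independent of the uniformly random plane $\Pi_j=\operatorname{span}(\bar x_j,\bar y_j)$. The probability that one lies within angle $t$ of $\Pi_j$ thus tends to zero with $t$, uniformly in $\eta$. As $\eta\to0$, the corner tends to $\bigotimes\bar x_j+\bigotimes\bar y_j$, and the plane in step 5 tends to $\Pi_j$. Hence the data in step 6 converge in probability to

$$\Big(\bigotimes_j\bar x_j+\bigotimes_j\bar y_j,\ \ \big(\operatorname{span}(\bar x_j+\sigma_j\bar y_j)\big)_j\Big). \tag{6}$$

These limiting data determine $\sigma$ almost surely. A sum of two rank-one tensors of order at least three, with independent factors in each mode, determines its two terms (Kruskal, 1977). Take a nonzero vector on each line in (6), and split it as $c_j'+c_j''$ along the two factor directions. Then $\bigotimes c_j'=t\bigotimes\bar x_j$ and $\bigotimes c_j''=t\sigma\bigotimes\bar y_j$ for some $t\ne0$. The ratio of the two scalars is $\sigma$.

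The two limit laws are therefore mutually singular. Total variation is lower semicontinuous under weak convergence, so we can fix $\eta=\eta(r,N)$ for which the two laws in step 6 have distance at least $0.99$. The test then errs with probability at most $1/100$ on each input.

*One MTS, with the hash functions hidden.* In mode $j$, hashing sends distinct coordinate vectors to independent uniform elements of a set of $2m_j$ signed buckets. List these images, with a separate slot for each position in each pencil. The MTS is a fixed function of the $N$ lists.

By symmetry, the law of the MTS is unchanged if we choose the admissible pairs uniformly and the signs uniformly subject to their product. Given $\sigma_j=\tau$, list $j$ then has a law $p_j^\tau$ whose density relative to the uniform law is

$$\Lambda^\tau=\frac{2m_j}{\nu}\,\#\{\text{admissible pairs of }\mathcal G_{j,\tau}\text{ whose slots agree}\}.$$

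Under the uniform law, the events counted are pairwise independent and have probability $1/(2m_j)$. So $\mathbf{Var}\,\Lambda^\tau\le2m_j/\nu$. Also $\Lambda^+$ and $\Lambda^-$ are independent and identically distributed. Hence

$$H^2(p_j^+,p_j^-)=2\,\mathbf{Var}\sqrt{\Lambda^+}\le2\,\mathbf E(\Lambda^+-1)^2\le4m_j/\nu.$$

By Lemma B.4, the two laws of one MTS have $H^2\le2(4/\nu)^N\prod_jm_j$.

*A whole scheme.* For a fixed input, the sketches in a scheme are independent. A scheme of size $s$ thus has $H^2\le2(4/\nu)^Ns$. Suppose $s<(\nu/4)^N/32$. Then the distance between the two laws is below $1/4$ when the hash functions are hidden.

To handle a decoder that sees them, place the coordinates used by (4) at independent uniform positions in $[n]$. They are distinct with probability $1-o(1)$ as $n\to\infty$. The *signature* of a position is the list of its signed buckets in all the sketches, and it takes at most $2^s$ values. Given the hash functions, the signatures used are independent samples from the empirical distribution of signatures. The expected distance of that distribution from uniform is $o(1)$.

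Up to $o(1)$ in total variation, the hash functions are therefore independent of the sketches, and the sketches have the laws analyzed above. The decoder faces distance at most $1/4+o(1)$, while error probability $1/3$ requires distance at least $1/3-o(1)$. So $s\ge(\nu/4)^N/32\ge c_Nk^{2N}$. $\square$

### B.6. Analysis of Gaussian MTS simulation

**Lemma B.6.** Let $S\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/m)$ entries, and let $G\in\mathbb R^{m\times n}$ be an independent standard Gaussian matrix. For every fixed isometry $V$, the law of $V^T(SG)$ is within $Ck/m$ of $\gamma$ in total variation.

**Proof.** We may assume that $m/k$ exceeds a large constant. Write $V^T(SG)=m^{-1/2}\sum_iv_i$, where $v_i=V^T(s_ig_i^T)$ and $s_i,g_i$ are standard Gaussian vectors. The $v_i$ are independent and symmetric, with identity covariance. Gaussian moment bounds give $\|z\cdot v_i\|_{L^p}\le p|z|$ for $p\ge2$. Given $s_i$, the vector $v_i$ is Gaussian with covariance form $z\mapsto|M_z^Ts_i|^2$.

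Replace the $v_i$ by standard Gaussian vectors one at a time. At each step, the normalized sum of the other $m-1$ terms is conditionally Gaussian, with some covariance $\Sigma$. For unit $z$, the variables $|M_z^Ts_i|^2$ have mean one and bounded subexponential norm. Bernstein's inequality and a $1/4$-net give $\Sigma\succeq I/2$, except with probability $2\cdot9^ke^{-cm}\le C/m^2$.

Condition on such a $\Sigma$. Put $w=(m\Sigma)^{-1/2}v$, where $v$ is either the term being replaced or its replacement. We must compare the two mixtures of $\mathcal N(w,I)$. In both cases,

$$\|z\cdot w\|_{L^p}\le p|z|\sqrt{2/m},\qquad\mathbf E|w|^8\le C(k/m)^4.$$

The density of $\mathcal N(w,I)$ relative to $\gamma$ has an orthogonal Hermite expansion $\sum_ph_p(w)$. Here $h_p(w)\in L^2(\gamma)$ is homogeneous of degree $p$ in $w$, and $\langle h_p(w),h_p(z)\rangle=(w\cdot z)^p/p!$. The terms with $p\le3$ have equal means in the two mixtures. Let $T_w=\sum_{p\ge4}h_p(w)$ and $t=\sqrt m/10\ge1$.

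For $|z|\le t$,

$$\sum_{p\ge4}\frac{\mathbf E|z\cdot w|^p}{p!}\le\sum_{p\ge4}\Big(e|z|\sqrt{2/m}\Big)^p\le\frac{C|z|^4}{m^2}.$$

Taking $z$ to be an independent copy of $w$ gives $\|\mathbf ET_w1_{|w|\le t}\|_{L^2(\gamma)}^2\le Ck^2/m^4$. For $|w|>t$,

$$\|T_w\|_{L^1(\gamma)}\le1+\sum_{p\le3}|w|^p\le5|w|^8/t^5,$$

which contributes at most $Ck/m^2$ in expectation. Each replacement thus costs $Ck/m^2$, and there are $m$ of them. $\square$

**Proof of Theorem 3.2.** Follow the proof of Theorem 2.1. Once the coins and the other modes are fixed, the queries to mode $j$ are fixed, so we may orthonormalize them. Use Lemma B.6 for the middle comparison in (2). $\square$

### B.7. Analysis of the Gaussian MTS lower bound

**Proof of Theorem 3.3.** Let $\mathcal T=\bigotimes x_j+\bigotimes y_j$, where the factors are unit vectors with $x_j\cdot y_j=\sigma_j\varepsilon$. The problem is to find $\sigma=\prod\sigma_j$. Put $L=\lfloor k/(N2^{N-1})\rfloor$ and $\varepsilon^2=200N/L$, which is below one for large $k$.

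*The linear sketch.* Draw standard Gaussian $R_j\in\mathbb R^{n\times L}$. For each $j$, measure the block of $\mathcal T(R_1,\dots,R_N)$ with indices $[L]$ in mode $j$ and $[2]$ elsewhere. The common corner determines its two rank-one terms. Factor them arbitrarily, which rescales the true factors by numbers $\alpha_j,\alpha_j'$ with $\prod\alpha_j=\prod\alpha_j'=1$.

A linear solve in block $j$ now gives $\alpha_jR_j^Tx_j$ and $\alpha_j'R_j^Ty_j$. So the decoder knows $\prod_j\langle R_j^Tx_j,R_j^Ty_j\rangle$. Each factor has mean $\sigma_j\varepsilon L$ and variance at most $2L$. By Chebyshev's inequality, the product has sign $\sigma$ with probability at least $0.99$.

*The lower bound.* With the matrices hidden, one Gaussian MTS is a function of $m_j$ independent Gaussian pairs of correlation $\sigma_j\varepsilon$ for each $j$. The two possible laws in mode $j$ satisfy

$$H^2(p_j^+,p_j^-)=2\big(1-(1-\varepsilon^2)^{m_j/2}\big)\le2m_j\varepsilon^2.$$

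Negating an even number of the $y_j$ leaves $\mathcal T$ unchanged, so Lemma B.4 applies to each sketch. A scheme of size $s$ has $H^2\le2(2\varepsilon^2)^Ns$. If $s<(2\varepsilon^2)^{-N}/32$, the distance is below $1/4$.

To handle a decoder that sees the matrices, rotate the input randomly. Collect the mode-$j$ matrices, rescaled to unit variance, into $S\in\mathbb R^{n\times M}$ with $M\le s$. The sketches depend on this mode only through $S^TW$, where $W$ is a uniform orthonormal two-frame. Given $S$, this has the law of $(S^TS)^{1/2}$ times an $M\times2$ corner of a Haar matrix.

Since $S^TS/n\to I$, Lemma B.3 shows that this conditional law tends in total variation to the standard Gaussian law. Revealing the matrices therefore adds only $o(1)$ to the distance. As in Appendix B.5, we conclude that $s\ge(2\varepsilon^2)^{-N}/32\ge c_Nk^N$. $\square$
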